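# On the Existence of Correlated Nakagami-m Fading with a Fractional Shape Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated Nakagami-$m$ fading is specified by the Laplace transform $|I+\Sigma T|^{-m}$. Gaussian quadratic forms realize this transform when $2m$ is an integer for real $\Sigma$, and when $m$ is an integer for complex $\Sigma$. We ask for which covariances any other shape defines a probability law. For stationary real Markov correlation on a planar array of $N$ branches we prove a dichotomy: either every shape is possible, or the other shapes begin only at order $\sqrt N$, and this order is exact. We also exclude all other shapes up to order $\sqrt N$ for all but an exponentially small fraction of correlation matrices. For real covariances, a single shape below $1/2$ forces infinite divisibility. For complex covariances, deciding existence is coNP-hard at every non-integer shape.

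## 1. Introduction

The multivariate gamma distribution of Krishnamoorthy and Parthasarathy [2] appears in simultaneous testing, in the theory of permanental vectors [3], and in the analysis of diversity receivers [4]. Ben Issaid, Alouini and Tempone [1] estimated outage probabilities over correlated Nakagami-$m$ channels by writing the branch powers as Gaussian quadratic forms. This required $2m$ to be an integer. Fitted values of $m$ are arbitrary real numbers, and it is customary to keep the same Laplace transform for them. However, the resulting function need not be the transform of any distribution.

Griffiths [5] and Bapat [6] characterized the real covariances for which *all* shapes are possible. Bernardoff [7] treated general multiaffine polynomials, using exponentially many inequalities. For a *given* shape, the criterion of Vere-Jones [3] involves infinitely many inequalities. Royen [8] showed that $2m>\lfloor (N-1)/2\rfloor$ suffices for every real $N\times N$ covariance.

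In the other direction, Scott and Sokal [9] and Brändén [10] derived counterexamples from Gindikin's theorem on Wishart laws. These come from singular covariances of rank $O(\sqrt N)$, and extend to small perturbations of them. More recently, Wei [11] studied admissible exponents of hyperbolic polynomials, and Salazar [12] studied spanning-tree polynomials of bounded treewidth. To our knowledge, it has remained open whether non-existence is exceptional, and whether the Griffiths–Bapat criterion has a tractable counterpart for a given shape.

We show that the singular obstruction is hidden inside ordinary nonsingular covariances, where exponential tilting exposes it. This gives four results.

- A real covariance admits one shape below $1/2$ only if it admits all shapes (Theorem 1).
- An irreducible stationary Gaussian Markov field on $\mathbb Z^d$, $d\ge2$, admits either all shapes or only the multiples of $1/2$. In the second case, the threshold on an $L\times L$ array has exact order $L$ (Theorem 2).
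- A typical covariance admits no shape up to $c\sqrt N$ other than those given by quadratic forms (Theorem 3).
- For complex covariances and any non-integer $m$, there is no polynomial-time criterion unless P = NP (Theorem 4).

Section 2 sets up the problem and the operations that preserve existence. Section 3 collects the positivity results we need. The theorems are proved in Section 4, and Section 5 computes two admissible sets exactly.

## 2. Problem Setting

Let $\Sigma$ be a positive definite $N\times N$ matrix, either real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$). Write $T=\operatorname{diag}(t_1,\dots,t_N)$, and let $|\cdot|$ denote the determinant of a matrix. A shape $m>0$ is **admissible** if some random vector $R\in[0,\infty)^N$ satisfies

$$
\mathbb E\,e^{-\sum_i t_iR_i}=|I+\Sigma T|^{-m},\qquad t\ge0. \tag{1}
$$

Let $\mathcal A(\Sigma)$ be the set of admissible shapes. Sums of squared moduli of independent Gaussian vectors show that it contains $\frac\beta2\mathbb N$.

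**Remark 1.** The usual outage formula [4] treats $\sum_i g_iR_i$ as a sum of independent gamma variables of shape $m$, scaled by the eigenvalues of $\Sigma\operatorname{diag}(g)$. This is a probability law for each gain vector $g$. One channel produces these laws for all $g$ exactly when $m\in\mathcal A(\Sigma)$.

A function on $(a,\infty)^N$ is completely monotone (CM) if and only if it is the Laplace transform of a positive measure on $[0,\infty)^N$. Finite pointwise limits of CM functions are CM. Define the Gindikin set

$$
W_r=\{\beta/2,\ \beta,\ \dots,\ (r-1)\beta/2\}\cup\big((r-1)\beta/2,\infty\big).
$$

We use Gindikin's theorem in the form given in [9, Theorem 1.3]:

**(G)** If the matrices $u_iu_i^*$ span the real symmetric, respectively complex Hermitian, $r\times r$ matrices, then $|\sum_it_iu_iu_i^*|^{-m}$ is CM on $(0,\infty)^N$ if and only if $m\in W_r$.

Write $\Sigma^{-1}=D_0-J$, where $D_0$ is diagonal and $J$ has zero diagonal. We call $J$ the **coupling**. Its graph has an edge wherever $J_{ij}\ne0$. The **weight** of an oriented cycle is the product of the couplings along it.

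The next two propositions are versions of standard closure properties (compare [3, 9]).

**Proposition 1.** *The shape $m$ is admissible if and only if $|T-J|^{-m}$ is CM on $(a,\infty)^N$ for some $a$. In that case its Laplace representation holds at every real $t$ with $T-J\succ0$.*

*Proof.* Necessity follows from $|I+\Sigma T|=|\Sigma|\,|D_0+T-J|$.

Conversely, let $\mu$ represent $|T-J|^{-m}$ on $(a,\infty)^N$. Fix $t$ such that $T-J$ has eigenvalues $\lambda_j>0$. For large $s$,

$$
\int e^{-\langle t,y\rangle-s\sum_i y_i}\,\mu(dy)=\prod_j(\lambda_j+s)^{-m}.
$$

The right side is holomorphic for $\operatorname{Re}s>-\min_j\lambda_j$. By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence [20, Ch. II]. Hence the identity holds at $s=0$. Normalizing $e^{-\sum_i (D_0)_{ii}y_i}\mu(dy)$ gives (1). ∎

Thus $\mathcal A(\Sigma)$ depends only on $J$, and we also write $\mathcal A(J)$.

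**Proposition 2.** *For fixed $m$ and $N$, the set $\{J:m\in\mathcal A(J)\}$ is closed. Moreover, $\mathcal A(J)\subset\mathcal A(J')$ if $J'$ is obtained by **eliminating** a vertex $l$ with any parameter $s\ge0$, that is,*

$$
J'_{ij}=J_{ij}+sJ_{il}J_{lj},\qquad i\ne j,\quad i,j\ne l.
$$

*The case $s=0$ deletes $l$.*

*Proof.* Closedness follows by taking limits on a common orthant $(a,\infty)^N$. For $s>0$, set $t_l=1/s$ and let the other variables be large. The Schur complement formula gives

$$
|T-J|=s^{-1}\big|T'-s\operatorname{diag}(|J_{il}|^2)-J'\big|,
$$

so Proposition 1 applies. The case $s=0$ follows by closedness. ∎

The following proposition is our main tool.

**Proposition 3.** *Let $D$ be real diagonal with $D-J\succeq0$. Let the columns of the $N\times r$ matrix $U$ be a basis of its kernel, and let $u_i^*$ be the rows of $U$.*

*(a) Let $E$ be a coupling with $m\in\mathcal A(J+\varepsilon E)$ for all small $\varepsilon>0$. Then $|U^*(T-E)U|^{-m}$ is CM on $(\|E\|,\infty)^N$.*

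*(b) If the $u_iu_i^*$ span as in (G), then $\mathcal A(J)\subset W_r$.*

*Proof.* On the stated orthant, $D-J+\varepsilon(T-E)\succ0$. By Proposition 1, its determinant to the power $-m$ is CM in $t$. Splitting the space into the kernel and its orthogonal complement gives

$$
\varepsilon^{-r}|D-J+\varepsilon(T-E)|\longrightarrow c\,|U^*(T-E)U|,
$$

with $c>0$ independent of $t$. This proves (a). For (b), take $E=0$ and apply (G). ∎

## 3. Review of Positivity Results

The three results in this section are known in substance. We prove them in the forms needed later.

The first is the sign property of the hard-core gas expansion [13]. It contains the sufficiency part of [5, 6]; see also [7].

**Proposition 4.** *If every simple cycle has a weight with nonnegative real part, then $\mathcal A(J)=(0,\infty)$.*

*Proof.* Let $P_A(z)$ be the principal minor of $I-\operatorname{diag}(z)J$ on $A$. Grouping permutations by their cycle through $v\in A$ gives

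$$
P_A=P_{A\setminus v}(1-\rho_{A,v}),\qquad
\rho_{A,v}=\sum_{C\ni v}w(C)\Big(\prod_{i\in C}z_i\Big)\frac{P_{A\setminus C}}{P_{A\setminus v}}.
$$

Here $C$ runs over edges and unoriented simple cycles in $A$. For an edge, $w(C)=|J_{ij}|^2$. For a cycle, $w(C)$ is twice the real part of its weight.

Each ratio in the sum is a product of factors $(1-\rho_{B,u})^{-1}$ with $B\subsetneq A$. By induction, every $\rho_{A,v}$ has nonnegative Taylor coefficients and no constant term. Thus $P_A^{-m}$ has nonnegative coefficients. Substituting $z_i=1/t_i$ expresses $|T-J|^{-m}$, for large $t$, as a nonnegative combination of the CM functions $\prod_i t_i^{-m-k_i}$. ∎

A graph has treewidth at most $w$ if its vertices can be removed one at a time, joining the neighbours of each removed vertex, so that each has at most $w$ neighbours when removed. The next construction is the hyper-Wishart law [14]. Compare [9, 12].

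**Proposition 5.** *If $J$ is real and its graph has treewidth at most $w$, then every positive $m\ge w/2$ is admissible.*

*Proof.* Let $G$ include all edges added during the removal. We construct a positive measure on symmetric arrays $X$ indexed by the vertices and edges of $G$, positive semidefinite on every clique, such that

$$
|M|^{-m}=\int e^{-\operatorname{tr}(MX)}\mu(dX)
$$

for all $M\succ0$ supported on $G$. Taking $M=T-J$ then proves the claim.

Let $v$ be the first vertex removed. Its neighbours form a clique $Q$ of size $q\le w$. Put $a=M_{vv}$, and let $b$ be the rest of column $v$. Then $|M|=a|M'-bb^T/a|$, and the last matrix is supported on $G-v$. By induction,

$$
|M|^{-m}=\int a^{-m}e^{b^TX_Qb/a}\,e^{-\operatorname{tr}(M'X)}\mu'(dX).
$$

Now

$$
a^{-q/2}e^{b^TX_Qb/a}=\pi^{-q/2}\int_{\mathbb R^q}e^{-a\|z\|^2-2b^TX_Q^{1/2}z}\,dz.
$$

Also, $a^{-(m-q/2)}$ is the Laplace transform of a positive measure in a variable $\gamma\ge0$. Set $X_{vv}=\|z\|^2+\gamma$ and $X_{Qv}=X_Q^{1/2}z$. The block on $Q\cup\{v\}$ is positive semidefinite, which completes the induction. ∎

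The last result is an instance of the small-ball method [15]. Complex Gaussian vectors are always circularly symmetric.

**Proposition 6.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $u_1,\dots,u_n$ be i.i.d. centred Gaussian vectors in dimension $r$, with covariance at least $I/4$, and let $n\ge C_0r^2$. With probability at least $1-e^{-c_0n}$,*

$$
\sum_l|u_l^*Yu_l|\ge c_0n\|Y\|_F\qquad\text{for all self-adjoint }Y.
$$

*Proof.* Let $\|Y\|_F=1$ and $Q=u_1^*Yu_1$. Then $\mathbb EQ^2\ge\operatorname{Var}Q\ge1/16$, and hypercontractivity gives $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(|Q|\ge1/8)\ge1/144$.

These events are unions of two half-spaces in the variable $uu^*$, so they form a class of VC dimension $O(r^2)$. The expected uniform deviation of their empirical frequencies is therefore $O(r/\sqrt n)$ [16, Ch. 8]. For $C_0$ large, the bounded differences inequality shows that all the frequencies are at least $1/288$, except with exponentially small probability. ∎

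## 4. Admissible Shapes

### 4.1. Real Valued Case

The **triangular array** of side $r$ has vertices $(i,j)$ with $i,j\ge0$ and $i+j\le r-1$. Its edges are those of the edge-disjoint triangles

$$
\{(i,j),(i,j+1),(i+1,j)\},\qquad i+j\le r-2. \tag{2}
$$

The kernel construction below is due to Colin de Verdière [17]. Its spanning property was used for semidefinite programs in [18].

**Proposition 7.** *Let $J$ be a real coupling on this array, with $r\ge2$, such that every triangle (2) has negative weight. Then $\mathcal A(J)\subset W_r$.*

*Proof.* On a triangle $\Delta$ of negative weight, we can write $-J_{ab}=v_av_b$ with nonzero real numbers $v_a$. Hence $D-J=\sum_\Delta v_\Delta v_\Delta^T$ for some diagonal $D$.

A kernel vector $x$ is determined freely by its $r$ values $x(0,j)$. Each $x(i+1,j)$ is a combination of $x(i,j)$ and $x(i,j+1)$ with two nonzero coefficients. In the corresponding basis, the row $u_{(i,j)}$ is supported on coordinates $j,\dots,j+i$ and is nonzero at both ends.

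Thus $u_{(i,j)}u_{(i,j)}^T$ has a nonzero entry at $(j,j+i)$, and all its other nonzero upper-triangular entries are closer to the diagonal. These $r(r+1)/2$ matrices are linearly independent, so Proposition 3(b) applies. ∎

**Theorem 1.** *For real $\Sigma\succ0$, the following are equivalent:*

1. *Some $m\in(0,1/2)$ is admissible.*
2. *Every $m>0$ is admissible.*
3. *The coupling has no cycle of negative weight.*

*Proof.* Proposition 4 gives 3 ⇒ 2, and 2 ⇒ 1 is immediate.

Suppose there is a negative cycle. A shortest one is chordless, since a chord would split it into two shorter cycles, one of them negative. Delete all other vertices, and eliminate vertices of the cycle with $s=1$ until three remain. The weight is unchanged. Propositions 2 and 7 give $\mathcal A(J)\subset W_2=[1/2,\infty)$. ∎

On a homogeneous array, one negative cycle has a much stronger effect. Consider a real stationary Gaussian Markov field on $\mathbb Z^d$ with spectral density $1/P$, where

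$$
P(\theta)=\kappa-\sum_{e\in S}J(e)\exp(i\langle e,\theta\rangle)>0.
$$

Here $S=-S\subset\mathbb Z^d\setminus\{0\}$ is finite and $J(e)=J(-e)\ne0$. We assume that the field is irreducible, meaning that $S$ generates $\mathbb Z^d$. The lattice graph joins $x$ to $x+e$ with coupling $J(e)$. Let $\Sigma_L$ be the covariance of the field on $\{1,\dots,L\}^d$.

**Theorem 2.** *Let $d\ge2$. If the lattice graph has no negative cycle, then $\mathcal A(\Sigma_L)=(0,\infty)$ for every $L$. Otherwise there are $c,C>0$, depending on the field, such that for all large $L$,*

$$
\mathcal A(\Sigma_L)\cap(0,cL]=\tfrac12\mathbb N\cap(0,cL],
\qquad [CL^{d-1},\infty)\subset\mathcal A(\Sigma_L).
$$

*In particular, the infinite field admits either all shapes or exactly the shapes in $\frac12\mathbb N$.*

*Proof.* Let $K$ be the precision operator, with symbol $P$. It is bounded and uniformly positive, so the inverses of its finite sections converge entrywise to $K^{-1}$. If there is no negative cycle, Proposition 4 applies to these sections. Taking marginals and limits proves the first assertion.

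From now on, suppose there is a negative cycle. By the Schur complement formula, $\Sigma_L^{-1}$ agrees with $K$ except on pairs of sites in a boundary layer of bounded thickness. Removing the interior sites lexicographically, and the boundary layer last, shows that the treewidth is $O(L^{d-1})$. Proposition 5 gives the second inclusion.

For the remaining assertion, delete the boundary layer. We shall extract a triangular array of side proportional to $L$.

*Step 1: a switch.* Fix a chordless negative cycle $Z$ and a linear functional $\ell$ that is injective on $\mathbb Z^d$. Let $a^+$ and $a^-$ maximize and minimize $\ell$ on $Z$, and let $e$ maximize $\ell$ on $S$. Attach the rays

$$
\{a^++ke:k\ge1\},\qquad\{a^--ke:k\ge1\}.
$$

Adjacent sites differ in $\ell$ by at most $\ell(e)$. Hence the rays are not adjacent to each other. The only edges between the rays and $Z$ join $a^\pm$ to $b^\pm=a^\pm\pm e$.

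Eliminating $Z\setminus\{a^+,a^-\}$ can leave a coupling of either sign between $a^+$ and $a^-$:

- If they are not adjacent, the two arcs of $Z$ have opposite signs. Delete the interior of one arc and eliminate the interior of the other.
- If they are adjacent, reduce the long arc to one interior vertex. Eliminate that vertex with $s=0$ or with $s$ large.

Next eliminate $a^-$ with $s=1$, and $a^+$ with arbitrary $s\ge0$. The switch is thereby replaced by a coupling between $b^-$ and $b^+$ of any prescribed real value.

*Step 2: the layout.* In a plane containing $e$, take a periodic drawing of the triangular lattice without crossings. Choose its edges to be polygonal arcs, each containing a segment parallel to $e$. Dilate the drawing by a large constant $M$.

Near the midpoint of each such segment, place a translate of $Z$ with its two rays, cut off at the ends of the segment. For each vertex $v$ of the drawing, form a cluster $A_v$. It consists of the rays leading towards $v$, together with lattice paths joining their far ends to a site nearest $v$. Since $S$ generates $\mathbb Z^d$, these paths can follow the remaining parts of the arcs within a distance independent of $M$.

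For $M$ large, the clusters are connected, disjoint and pairwise non-adjacent. Each switch is adjacent only to the first sites of its two rays. Near a switch this follows from Step 1, and elsewhere the relevant pieces are at distance of order $M$. Fix such an $M$.

The interior of the box contains this layout for a triangular array of side $r\ge c'L$. Delete all other sites and eliminate the switches. Let $J_0$ be the direct sum of the couplings within the clusters. We obtain

$$
\mathcal A(\Sigma_L)\subset\mathcal A(J_0+E) \tag{3}
$$

for every real coupling $E$ supported on the pairs $\{b^-,b^+\}$.

*Step 3: one mode per cluster.* We claim that each cluster $A$ has a diagonal $D_A$ such that $D_A-J_A\succeq0$ has a one-dimensional kernel, spanned by a vector with no zero coordinate.

Choose a root $o$. Let $J'$ be the coupling on $A\setminus o$, and let $j$ be the column of couplings to $o$. For small $z_i>0$, put $(D_A)_{ii}=1/z_i$ for $i\ne o$. Choose $(D_A)_{oo}$ so that the Schur complement at $o$ vanishes. The kernel is then spanned by

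$$
x=\big(1,\ (I-\operatorname{diag}(z)J')^{-1}\operatorname{diag}(z)j\big).
$$

Each $x_i$ is a rational function of $z$. It is nonzero when $z$ is small and supported exactly on a shortest path from $o$ to $i$. A generic small positive $z$ therefore proves the claim.

*Step 4: compression.* Let the columns of $U$ be these kernel vectors. Then

$$
U^T(T-E)U=\operatorname{diag}\Big(\sum_{i\in A_v}t_ix_i^2\Big)-\widehat J,
$$

where $\widehat J$ equals $E_{b^-b^+}x_{b^-}x_{b^+}$ on the corresponding edge of the triangular array. Choose $E$ to make all these values $-1$.

Let $m\in\mathcal A(\Sigma_L)$. By (3), Proposition 3(a) applies. Taking $t$ constant on each cluster shows that $m\in\mathcal A(\widehat J)$. Proposition 7 now gives $m\in W_r$. ∎

### 4.2. Typical Covariances

Let $A$ be an $N\times p$ matrix of independent real or complex Gaussians of unit variance, and put $\Sigma=AA^*/p$. Rescaling $\Sigma$ to have unit diagonal does not change $\mathcal A(\Sigma)$. The result is uniformly distributed over all correlation matrices when $p=N+1$ in the real case, and when $p=N$ in the complex case.

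**Theorem 3.** *There is an absolute constant $c>0$ such that, for all large $N$ and $N\le p\le2N$, with probability at least $1-e^{-cN}$,*

$$
\mathcal A(\Sigma)\cap(0,c\sqrt N\,]=\tfrac\beta2\mathbb N\cap(0,c\sqrt N\,].
$$

*Proof.* Put $r=\lfloor c'\sqrt N\rfloor$ and $n=N-r$, where the small constant $c'$ is chosen last. Let $H$ consist of the first $r$ rows of $A$. Let $B$ consist of the remaining rows $b_l^*$. We shall tilt the last $n$ branches so that the first $r$ become exactly uncorrelated.

Every event used below fails with probability exponentially small in $N$. Standard singular value bounds [16] give $\|B\|\le3\sqrt p$ and $HH^*/p\succeq I/4$. For $h\in\mathbb R^n$, define

$$
V_h=B^*\operatorname{diag}(h)B/p,\qquad\text{so that}\quad\|V_h\|\le9\|h\|_\infty .
$$

For $\|t\|_\infty\le\varepsilon\le1/36$, put

$$
\Gamma_t=(I+V_t)^{-1},\qquad u_l(t)=H\Gamma_tb_l/\sqrt p .
$$

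The tilted covariance is

$$
\Sigma_t=\big(\Sigma^{-1}+\operatorname{diag}(0,t)\big)^{-1}=A\Gamma_tA^*/p\succ0.
$$

Let $\mathcal Y$ be the space of self-adjoint $r\times r$ matrices with zero diagonal.

*Step 1: a uniform spanning bound.* We claim that, for absolute constants $c_1,\varepsilon>0$,

$$
\sum_l|u_l(t)^*Yu_l(t)|\ge c_1N\|Y\|_F
\qquad(Y\in\mathcal Y,\ \|t\|_\infty\le\varepsilon). \tag{4}
$$

Given $H$, the vectors $u_l(0)$ are i.i.d. Gaussian with covariance $HH^*/p$. Proposition 6 gives (4) at $t=0$ with constant $2c_1$. To control the change with $t$, define

$$
\Lambda_k=\sup\big|\operatorname{tr}(YHV_{h_0}\cdots V_{h_k}H^*)\big|,
$$

where $Y\in\mathcal Y$, $\|Y\|_F\le1$ and $\|h_j\|_\infty\le1$.

This expression is multilinear in $k+2$ arguments, each of real dimension at most $N$. Choose a $1/2$-net of size at most $5^N$ in each unit ball. Then $\Lambda_k$ is at most $2^{k+2}$ times the maximum over the nets.

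Given $B$ and fixed arguments, the trace is a quadratic form in $H$. Its mean is zero because $\operatorname{tr}Y=0$. Its operator norm is $O(9^{k+1})$ and its Frobenius norm is $O(9^{k+1}\sqrt p)$. For a standard Gaussian vector $g$, the Hanson–Wright inequality [16, Ch. 6] states that

$$
\mathbb P\big(|g^TQg-\operatorname{tr}Q|>C(\|Q\|_F\sqrt x+\|Q\|x)\big)\le2e^{-x}. \tag{5}
$$

Apply it to the real and imaginary parts with $x=3(k+2)N$. A union bound over the nets and over $k$ gives

$$
\Lambda_k\le C'(k+2)18^kN\qquad\text{for all }k\ge1.
$$

For $\|Y\|_F=1$, the Neumann series of $\Gamma_t$ shows that the left side of (4) differs from its value at $t=0$ by at most

$$
\sup_{\|h\|_\infty\le1}\big|\operatorname{tr}\big(YH(\Gamma_tV_h\Gamma_t-V_h)H^*\big)\big|
\le\sum_{k\ge1}(k+1)\varepsilon^k\Lambda_k\le C''\varepsilon N.
$$

Taking $\varepsilon\le c_1/C''$ proves (4).

*Step 2: exact decorrelation.* Let $\Phi(t)\in\mathcal Y$ be the off-diagonal part of $H\Gamma_tH^*$. Apply (5) with $x=\delta N$ to $\operatorname{tr}(YHH^*)$, using a net of size at most $5^{r^2}$. If $c'$ is small in terms of $\delta$, this gives $\|\Phi(0)\|_F=O(\sqrt\delta\,N)$. Choose $\delta$, and then $c'$, so that

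$$
\|\Phi(0)\|_F<c_1\varepsilon N/2.
$$

Let $t$ minimize $\|\Phi(t)\|_F+\frac12c_1N\|t\|_\infty$ on the cube $\|t\|_\infty\le\varepsilon$. Comparison with the origin shows that $t$ is an interior point.

Suppose that $\Phi(t)\ne0$. Put $Y=\Phi(t)/\|\Phi(t)\|_F$ and $h_l=\operatorname{sign}(u_l(t)^*Yu_l(t))$. The derivative of $\|\Phi\|_F$ in direction $h$ is

$$
-\sum_l|u_l(t)^*Yu_l(t)|\le-c_1N.
$$

The penalty increases at rate at most $c_1N/2$, which contradicts minimality. Hence $\Phi(t)=0$.

*Step 3: the kernel.* The leading $r\times r$ block of $\Sigma_t$ is now $\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. The matrix

$$
\Sigma_t^{-1}-\operatorname{diag}(\sigma_1^{-1},\dots,\sigma_r^{-1},0,\dots,0)
$$

has the form $D-J$. Its trailing block is positive definite, and its Schur complement on the first $r$ coordinates is zero. It is therefore positive semidefinite, and its kernel is spanned by the first $r$ columns of $\Sigma_t$.

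The rows of this kernel basis are $\sigma_ie_i^T$ and $u_l(t)^*/\sqrt p$. A self-adjoint matrix orthogonal to all their outer products lies in $\mathcal Y$, and then vanishes by (4). Proposition 3(b) gives $\mathcal A(\Sigma)\subset W_r$. ∎

### 4.3. Complex Valued Case

The criterion of Theorem 1 can be checked by propagating signs along a spanning forest. With complex couplings, small phases can instead accumulate along long paths. We use the inapproximability theorem of Karger, Motwani and Ramkumar [19], in the gap form supplied by their proof:

**(LP)** For every constant $\Lambda>1$, given a graph $G$ and an integer $k$, it is NP-hard to distinguish the case where $G$ has a simple path with $k$ edges from the case where every simple path has at most $k/\Lambda$ edges.

**Theorem 4.** *Fix a non-integer $m>0$. For positive definite Hermitian matrices with entries in $\mathbb Q(i)$, it is NP-hard to distinguish $m\notin\mathcal A(\Sigma)$ from $\mathcal A(\Sigma)=(0,\infty)$. Hence deciding admissibility of $m$, and deciding infinite divisibility, are both coNP-hard.*

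*Proof.* By Theorem 3, there is a complex coupling $J^0$, of some size $q$, with $m\notin\mathcal A(J^0)$. This is an open condition by Proposition 2. We may therefore assume that all off-diagonal entries of $J^0$ are nonzero. There is also $\eta>0$ such that changing their arguments by at most $\eta$ keeps $m$ inadmissible. Both $q$ and $\eta$ depend only on $m$.

Take an instance of (LP) with $\Lambda=16q$. Put $z=1+8i/k$ and $\theta=\arg z$. Bounded values of $k$ can be handled by enumeration, so we may assume

$$
k\ge16q,\qquad 2\pi/k\le\theta\le8/k\le\eta.
$$

*Construction.* Start with terminals $1,\dots,q$. For each pair $a<b$, add a copy of the vertex set of $G$ and the following new vertices:

- for each ordered adjacent pair $(v,w)$ of $G$, a vertex $x$ with $J_{vx}=z$ and $J_{xw}=1$;
- for each $v$, a vertex joined to $a$ and $v$, and another joined to $v$ and $b$, with all couplings equal to $1$.

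Complete $J$ to a Hermitian matrix, with all other entries zero. If $N$ is its size, put $\Sigma=((2N+1)I-J)^{-1}\succ0$. This takes polynomial time.

*Suppose every path of $G$ has at most $k/\Lambda$ edges.* Only passages through the vertices $x$ contribute to the phase of a cycle, and each contributes $\pm\theta$. A simple cycle avoiding the terminals has at most $k/\Lambda+1$ such passages. Any other simple cycle splits at the terminals into at most $q$ pieces, each following a simple path of $G$. Every cycle therefore has phase of absolute value at most

$$
q(k/\Lambda+1)\cdot8/k\le1<\pi/2.
$$

Proposition 4 gives $\mathcal A(\Sigma)=(0,\infty)$.

*Suppose $G$ has a path with $k$ edges.* For each $a<b$, choose $j_{ab}\in\{0,\dots,k\}$ such that $j_{ab}\theta$ is within $\theta$ of $\arg J^0_{ab}\in[0,2\pi)$. In the corresponding copy of $G$, retain the initial subpath with $j_{ab}$ edges, its forward vertices $x$, and the two vertices connecting its ends to $a$ and $b$. Delete all other non-terminal vertices.

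Each pair of terminals is now joined by a path whose interior vertices have degree two. Eliminating them leaves the coupling $s_{ab}z^{j_{ab}}$, where $s_{ab}>0$ can be prescribed. Choose it so that the modulus is $|J^0_{ab}|$. By the choice of $\eta$ and Proposition 2, $m\notin\mathcal A(\Sigma)$. ∎

## 5. Examples

### 5.1. Example 1: Toy Example

#### 5.1.1. Problem Setup

Consider six branches with

$$
\Sigma^{-1}=\begin{pmatrix}
2&0&0&1&1&0\\
0&2&0&1&0&1\\
0&0&2&0&1&1\\
1&1&0&3&1&1\\
1&0&1&1&3&1\\
0&1&1&1&1&3
\end{pmatrix}.
$$

#### 5.1.2. Results and Discussions

This is the triangular array of side $3$ with all couplings equal to $-1$. Its treewidth is $2$. Propositions 5 and 7 give

$$
\mathcal A(\Sigma)=\{1/2\}\cup[1,\infty).
$$

Thus this well-conditioned model does not exist at $m=3/4$, and Royen's bound [8] is attained at $N=6$.

### 5.2. Example 2: A Few Scatterers and an Uncorrelated Component

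#### 5.2.1. Problem Setup

Let $\Sigma=I+AA^*$, where $A$ is an $N\times r$ real or complex standard Gaussian matrix with rows $a_l^*$. Assume $N\ge Cr^2$ for a large absolute constant $C$.

#### 5.2.2. Results and Discussions

With probability at least $1-e^{-c_0N}$, we have $\mathcal A(\Sigma)=W_r$.

Indeed, by Proposition 6 the matrices $a_la_l^*$ span. By duality, $\sum_lh_la_la_l^*=I$ for some $h$ with $\|h\|_\infty\le\sqrt r/(c_0N)\le1/2$. Put $F=\operatorname{diag}(1+h_l)$. Then $A^*FA=I+A^*A$, so

$$
F^{-1}-A(I+A^*A)^{-1}A^*
$$

is positive semidefinite with kernel basis $FA$. It has the same off-diagonal entries as $\Sigma^{-1}$. Proposition 3(b) gives $\mathcal A(\Sigma)\subset W_r$.

The reverse inclusion is the factor representation recalled in [8]:

$$
|I+\Sigma T|^{-m}=\prod_l(1+t_l)^{-m}\,\Big|I+\sum_l\frac{t_l}{1+t_l}a_la_l^*\Big|^{-m}.
$$

For $m\in W_r$, the last factor is a positive mixture of the functions $\prod_le^{-y_lt_l/(1+t_l)}$ with $y\ge0$. Each of these is a compound Poisson Laplace transform.

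## 6. Conclusion

We studied when correlated Nakagami-$m$ fading extends beyond the shapes given by Gaussian quadratic forms. For large arrays, the restriction made in [1] is usually forced by the model itself. It is necessary up to order $\sqrt N$ for typical covariances, and for every irreducible stationary planar Markov correlation with a negative cycle. In the planar case this order is exact. We also solved the real problem for $m<1/2$ and showed that the complex problem is intractable at every non-integer shape.

Two questions are not settled here. We have no upper bound matching Theorem 3 for dense covariances, and Theorem 4 does not cover real covariances with $m>1/2$.
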